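\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\wk}[1]{\langle #1\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Size-Aware Dispatching to Networks of Fluid Queues:\\
Two FCFS Servers per Station Suffice for Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of FCFS queues can be unstable although every station has load below one. We show that dispatching alone removes this instability in the size-aware fluid model. Consider any network with finitely many fixed routes, constant inflows and loads below one, whose dispatchers can tell the job classes apart. If every station has at least two servers, of any speeds, then every state can be emptied just by choosing which server each particle joins.

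For discrete jobs, with Poisson arrivals and finite-variance sizes known on arrival, we obtain a stable policy provided that jobs are dispatched in synchronized rounds of a sufficiently large fixed length. In that setting one server per station is not enough, and Least-Work-Left can be unstable with any number of servers. Immediate dispatching of discrete jobs remains open.
\end{abstract}

\section{Introduction}

A dispatcher that knows job sizes can recover part of the benefit of scheduling even when each server works in FCFS (first-come first-served) order. Xie, Hyyti\"a and Righter \cite{XHR} studied this in a fluid model of one station with parallel servers, and found that it pays to keep the queues unequal. At a single station only latency is at stake, since load balancing is already stable at every load below one.

In a network, capacity is at stake as well. When jobs make several visits of different sizes, FCFS can be unstable with all loads below one \cite{B94,Seidman}. The known general remedies change the service order or hold jobs in additional queues. We ask whether it is enough to choose the server.

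Our main contributions concern networks with finitely many fixed routes. The dispatchers know the arrival rates, the mean sizes, the state, and the route and current visit of each job.
\begin{enumerate}
\item In the fluid model, if each station has at least two servers and the largest load is $\rho<1$, dispatching empties any initial mass $x$ in time $O(x/(1-\rho))$, with total latency $O(x^2/(1-\rho))$. No scheduling policy improves these orders (Theorem~\ref{thm:fluid} and Remark~\ref{rem:order}).
\item Under the same conditions we stabilize the network with Poisson arrivals and finite-variance sizes known on arrival, when dispatching takes place every $\tau$ time units and $\tau$ is large enough (Theorem~\ref{thm:stoch}).
\item The rounds themselves do not give stability. For one two-station network with loads below one and any number of identical servers, Least-Work-Left is unstable for all large $\tau$. With one server per station, every policy is unstable (Proposition~\ref{prop:lwl}).
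\end{enumerate}

FCFS instability comes from bunching: a long queue releases many small jobs together, and they overload the next station. We use the slowest server of each station as a store and keep the others empty. New fluid enters the store only in one fixed mix of sizes, chosen so that no class can leave it faster than its nominal rate. Whenever the store releases some of this mix, the dispatcher diverts the same amount from the empty servers into the store. The station's output of new fluid then stays constant while the initial fluid works its way out. This exchange requires the store to be no faster than the other servers together, which is why two servers are enough.

\section{Related Work}

For one station, the CARD policy keeps one queue long and the others short, and minimizes mean delay in heavy traffic \cite{CARD}. The Most-Work-Left policy of \cite{XHR} is its fluid counterpart. We take the arrangement of one long queue and several short ones from these papers. Sharifnia \cite{Sharifnia} stabilized a single station in which shortest-queue routing loses capacity by assigning jobs to unsuitable servers. That effect is absent here, because the work of a job does not depend on the server chosen.

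Unstable networks with loads below one were found for priority disciplines in \cite{LK,RS}, and for FCFS by Bramson \cite{B94} and Seidman \cite{Seidman}. Unequal sizes are essential: FCFS networks with loads below one are stable if all classes at each station have the same mean size \cite{B96}. Our example in Section~\ref{sec:example} combines the layout of \cite{RS} with Bramson's repeated short visits.

Regulators stabilize networks by holding traffic in separate queues and releasing it at limited rates \cite{Humes,B98}. In our model nothing outside the FCFS servers can hold a job for longer than one round, and those servers never idle while they have work. We know of no earlier result that stabilizes general FCFS networks by the choice of server.

For discrete jobs we borrow three standard devices. Rounds prevent the accumulation of jitter, as frames do in stop-and-go queueing \cite{Golestani}. Jobs that depart from the plan are marked, as out-of-profile packets are in \cite{CF}. A fluid path is followed over periods proportional to the backlog, as in fluid stability arguments and tracking policies \cite{Dai,Maglaras,Meyn}. Tracking policies rely on control of the service order, so their analysis does not apply here.

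\section{Fluid Dispatching Model}

There are finitely many stations. Each has finitely many FCFS servers, whose speeds $\mu_i>0$ sum to one. There are finitely many routes, each a sequence of at most $L$ visits to stations, with repetitions allowed. Each visit of each route is a \emph{class} $k$, and $k^+$ denotes the next class on the route. Class $k$ has mean particle size $m_k>0$. Its \emph{nominal rate} $\lambda_k>0$ is the constant external inflow of its route.

When a station is under discussion, vectors are restricted to its classes. Inequalities and minima are componentwise, and
\[
\wk{v}:=\sum_k m_kv_k
\]
is the work carried by $v$. The load of station $s$ is $\rho_s=\wk{\lambda}$, and $\rho=\max_s\rho_s$.

Let $Q_i$ be the initial content of server $i$, and let $A_i(t)$ and $D_i(t)$ be its cumulative input and output, all vectors indexed by class. Its backlog $u_i(t)$ is the reflection at zero of $\wk{Q_i+A_i(t)}-\mu_it$. FCFS service means that
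\begin{equation}\label{eq:fcfs}
D_i\bigl(t+u_i(t)/\mu_i\bigr)=Q_i+A_i(t),\qquad t\ge0 .
\end{equation}
The order of the initial content is part of the state and specifies $D_i$ on $[0,u_i(0)/\mu_i]$. These are the usual FCFS fluid equations \cite{B96}. They determine $D_i$ from $A_i$, and $\wk{D_i}$ grows at rate at most $\mu_i$.

The output of class $k$ immediately becomes input of class $k^+$. A \emph{dispatching path} is a solution in which the input of each class is divided, at each time, among the servers of its station. There is no other control. As in \cite{XHR}, the cost of a path is its total latency, which we count as the time integral of the fluid mass in the network.

\begin{remark}[Proportional split]
If server $i$ holds the fraction $\mu_i$ of a common queue and receives the fraction $\mu_i$ of every class, the station behaves as a single FCFS server. The classical FCFS networks are therefore special paths of this model.
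\end{remark}

\begin{lemma}[Existence]\label{lem:exist}
Suppose the input rates of the servers are prescribed as nonnegative constants plus fixed nonnegative linear functions of their output rates. Then the fluid equations have a solution from every initial state.
\end{lemma}
\begin{proof}
Delay the feedback by $\epsilon>0$ and solve successively on intervals of length $\epsilon$. Output rates are bounded because $m_k>0$, so all functions are Lipschitz uniformly in $\epsilon$. By the Arzel\`a--Ascoli theorem a subsequence converges locally uniformly as $\epsilon\to0$. Both the reflection map and \eqref{eq:fcfs} pass to the limit.
\end{proof}

\section{Analysis with Two or More Servers}

\begin{theorem}\label{thm:fluid}
Suppose $\rho<1$ and every station has at least two servers. From every state of mass $x$ there is a dispatching path whose mass never exceeds $Cx$ and which is empty from time $Cx/(1-\rho)$ on. Its cost is therefore at most $C^2x^2/(1-\rho)$. The constant $C$ depends only on the routes, mean sizes and speeds.
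\end{theorem}

At each station, choose a slowest server and call it \emph{long}. Its speed is $\eta=\eta_s\le1/2$. The other servers are \emph{short}. When they are empty they can pass any flow $v$ with $\wk v\le1-\eta$ without delay, by sharing it in proportion to their speeds. Call a station \emph{heavy} if $\rho_s>1-\eta_s$, so that its nominal flow needs the long server.

\subsection{Throttled flows}

We first find constant flows that the short servers can sustain. A pair of input and output rate vectors $(\alpha,\beta)$ is \emph{consistent} if $\alpha_k=\lambda_k$ for the first class of each route and $\alpha_{k^+}=\beta_k$ along each route. Theorem~\ref{thm:fluid} uses the next lemma with $S=\emptyset$. The general case is needed in Section~\ref{sec:discrete}.

\begin{lemma}\label{lem:throttle}
Let $S$ be a set of stations, each with a given vector $0\le\ell\le\lambda$. There is a consistent pair with $0<\alpha,\beta\le\lambda$ such that
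\begin{equation}\label{eq:fixed}
\beta=\min\{\alpha+\ell,\lambda\}\ \text{ at stations in }S,\qquad
\beta=\frac{(1-\eta)\,\alpha}{\max\{1-\eta,\wk\alpha\}}\ \text{ elsewhere.}
\end{equation}
Call a station outside $S$ \emph{throttled} if $\wk\alpha>1-\eta$. Its \emph{mix} $\ell:=\eta\alpha/\wk\alpha$ and its rate $\sigma:=(\wk\alpha-1+\eta)/\eta>0$ satisfy
\begin{equation}\label{eq:mix}
\wk\ell=\eta,\qquad \alpha-\beta=\sigma\ell,\qquad 0<\ell\le\beta<\lambda .
\end{equation}
Every throttled station is heavy. If some heavy station lies outside $S$, then at least one station is throttled.
\end{lemma}
\begin{proof}
Given $\alpha\in\prod_k[0,\lambda_k]$, compute $\beta$ from \eqref{eq:fixed} and then a new $\alpha$ from consistency. This continuous map sends the box into itself, so it has a fixed point by Brouwer's theorem. Since $\wk\alpha<1$ we have $\beta\ge\alpha/2$, which gives positivity along each route.

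The relations \eqref{eq:mix} follow by substitution. In particular, $\ell\le\beta$ is the inequality $\eta\le1-\eta$. A throttled station is heavy because $\alpha\le\lambda$. If no station is throttled, induction along the routes gives $\alpha=\lambda$, and then no station outside $S$ is heavy.
\end{proof}

\subsection{The emptying path}

\begin{proof}[Proof of Theorem~\ref{thm:fluid}]
First send everything to the long servers until the short servers are empty. Such a path exists by Lemma~\ref{lem:exist}. Call the fluid then present \emph{old}, and call later arrivals \emph{new}. The short servers will stay empty from now on.

\emph{Removing the old fluid.} Take the flows of Lemma~\ref{lem:throttle} with $S=\emptyset$. Old fluid always joins the long server. A station that is not throttled sends all new fluid to its short servers.

At a throttled station, new fluid enters the long server only in multiples of $\ell$. It therefore leaves at a rate $\theta(t)\ell$, where $0\le\theta(t)\le1$ because $\wk\ell=\eta$. The function $\theta$ depends on the old fluid and may be irregular. Dispatch new fluid at the rates
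\begin{equation}\label{eq:exchange}
\beta-\theta(t)\ell\ \text{ to the short servers},\qquad
(\sigma+\theta(t))\ell\ \text{ to the long server}.
\end{equation}
By \eqref{eq:mix} both rates are nonnegative and they sum to $\alpha$. The first carries work at most $\wk\beta=1-\eta$. The station's output of new fluid is exactly $\beta$, whatever $\theta$ is, so every station does receive new fluid at rate $\alpha$. To obtain the path, apply Lemma~\ref{lem:exist} to the long servers, treating each mix as one class with input rate $\sigma+\theta$.

Let $\Lambda$ be the total external inflow. It is bounded in terms of the mean sizes because $\rho<1$. The mass at time $t$ is at most $x+\Lambda t$. Hence a visit under way at time $t$ ends within time $(x+\Lambda t)\max_km_k/\min_i\mu_i$. Applying this bound once for the initial step and $L$ times for the old fluid shows that all old fluid has left by time $Cx$. Each long server then holds only a multiple of its mix, which we call its \emph{stock}, or is empty.

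\emph{Draining the stock.} Put $\delta=(1-\rho)/(L+1)$. Define a new consistent pair by $\beta=\alpha+\delta\ell$ at stations that still have stock, and $\beta=\alpha$ at the others. Since $\ell\le\lambda$,
\[
\lambda\le\alpha\le(1+L\delta)\lambda .
\]
A station without stock has $\wk\alpha\le1$ and passes its input through all its servers without delay. A station with stock sends $(1-\delta)\ell$ to the long server. The remainder is nonnegative and fits on the short servers, because its work is at most
\[
(1+L\delta)\rho-(1-\delta)\eta\le1-\eta .
\]
The long server releases $\ell$, so the station's output is $\alpha+\delta\ell$, as required. Its backlog falls at rate $\delta\eta$. Recompute the pair each time a stock runs out. The mass decreases, reaches zero within a further time $Cx/(1-\rho)$, and stays there.
\end{proof}

\begin{remark}[Comparison with scheduling]\label{rem:order}
Suppose the initial fluid needs total work $w$ at a station of load $\rho$. Under any scheduling policy, the work owed to that station falls at rate at most $1-\rho$. Emptying thus takes time at least $w/(1-\rho)$ and costs at least a constant times $w^2/(1-\rho)$. When $w$ is proportional to $x$, these are the orders in Theorem~\ref{thm:fluid}.
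\end{remark}

\section{Stability with Discrete Jobs}\label{sec:discrete}

Now let jobs arrive on the routes as independent Poisson processes with the nominal rates. Each job brings a vector of sizes, one for each visit, which is known on arrival. These vectors are independent of each other and of the arrival times. They are identically distributed on each route, with means $m_k$ and finite variances.

Dispatching takes place in \emph{rounds} of length $\tau$. At each \emph{tick} $0,\tau,2\tau,\dots$, a station must assign all jobs that have reached it since the previous tick to its servers, in an order of its choice. Servers are FCFS and do not idle while they have work. Let $N(t)$ be the number of jobs in the network.

\begin{theorem}\label{thm:stoch}
Suppose $\rho<1$ and every station has at least two servers. There is a $\tau_0$, depending on the network, its arrival rates and its size distributions, with the following property. For each $\tau\ge\tau_0$ there is a non-anticipating dispatching policy such that, from every initial state,
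\[
\limsup_{t\to\infty}\frac1t\int_0^t\EE N(t')\,dt'<\infty .
\]
\end{theorem}

If $\rho>1$, no dispatching or scheduling policy has this property. Apart from the boundary $\rho=1$, the theorem thus covers the whole capacity region.

Random arrivals disturb the fluid path continually. The exchange \eqref{eq:exchange} tolerates this, but draining does not: it depends on the output of the long servers, so errors can multiply on each pass through them. We therefore build a large stock at \emph{every} heavy station before draining, which bounds the number of passes.

\subsection{Packets and dispatching rules}

Measure time in rounds and work in units of $\tau$, so that server $i$ can do work $\mu_i$ per round. A job has \emph{mass} $1/\tau$ and \emph{weight} $(1+\text{sum of its sizes})/\tau$. The weight of a set of jobs bounds both its mass and all the work it will need. Below, $C$ denotes constants that depend only on the network, its rates and its size distributions.

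Put $q=\lceil\tau^{2/3}\rceil$, $p=q/\tau$ and $\kappa=\sqrt p$. Then $\kappa\to0$ as $\tau\to\infty$, and we assume throughout that $\kappa$ is small. The external arrivals of each route in a round are cut, in arrival order, into \emph{packets} of $q$ jobs. A packet is \emph{regular} if its work at each visit $k$ is within $\kappa p$ of $m_kp$. Regular packets start as \emph{planned}, and all other arrivals are \emph{flagged}. A flag is never removed.

At a station with mix $\ell$, a \emph{bundle} consists of $\lfloor\ell_k/\kappa\rfloor$ planned packets of each class $k$, placed consecutively on the long server. Its mass vector $b$ satisfies $\kappa\ell_k-\kappa^2\le b_k\le\kappa\ell_k$, and its work is $\kappa\eta(1+O(\kappa))$. If a bundle is only partly served at the end of a round, all its jobs are flagged. The \emph{stock} $y$ is $\kappa$ times the number of bundles in the queue. We write $\theta$ for $\kappa$ times the number completed in the round, so $\theta\le1+C\kappa$.

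To \emph{expedite} a vector $v$ with $\wk v\le1-\eta$ means to put $\lfloor(1-C\kappa)v_k/p\rfloor$ packets of each class on the short servers so that all finish within the round. For a suitable $C$ this can be done greedily, because the unused capacity exceeds the work of one packet per server. Nothing else joins the short servers, so they are empty at each tick.

A \emph{stage} is a block of rounds with a fixed consistent pair $(\alpha,\beta)$ and a fixed rule for each station. At each tick, the dispatcher first \emph{trims} its input: it flags as few packets as possible so that the planned mass $a$ awaiting dispatch satisfies $a\le\alpha$. It then applies one of the following rules, each of which has a target rate $\sigma$ of stock growth.
\begin{description}
\item[Pass.] Here $\beta=\alpha$, $\sigma=0$ and $\wk\alpha\le1-\eta+\eta/4$, and there is no stock. Expedite $a\min\{1,(1-\eta)/\wk\alpha\}$. If the long server is empty, place the other planned packets there. Their work is at most $\eta/2$, so they finish within the round.
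\item[Throttle.] Here $\alpha,\beta,\ell,\sigma$ are those of a throttled station in Lemma~\ref{lem:throttle}. Let $\theta(j)$ be the value that $\theta$ takes if $j$ bundles are appended now. Append the largest available number $j$ of bundles with $\kappa j-\theta(j)\le\sigma$. Expedite $\min\{a-jb,(\beta-\theta(j)\ell)^+\}$.
\item[Draw.] Here the station already has a mix $\ell$. A number $g\ge0$ and a vector $f\ge0$ are given, with $f+g\ell\le\alpha$ and $\wk f\le1-\eta$. We have $\beta=f+\ell$ and $\sigma=g-1$. Append the largest available number $j\le g/\kappa$ of bundles. Expedite $\min\{a-jb,f\}$.
\end{description}
Finally, the dispatcher flags every packet it has not placed, and appends all flagged jobs awaiting dispatch to the long queue.

\subsection{Cycles}

The policy runs in \emph{cycles}. At the start of a cycle it flags all jobs present. It takes as the \emph{scale} $x$ the smallest positive multiple of a fixed integer $x_0$ that is at least their total weight. The cycle has the following stages, whose constants are chosen in the appendix.

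\emph{Filling stages.} Let $S_0=\emptyset$. Stage $i$ lasts $h_ix$ rounds and uses Lemma~\ref{lem:throttle} with $S=S_{i-1}$. Throttled stations use Throttle and keep their mix for the rest of the cycle. Adding them to $S_{i-1}$ gives $S_i$. Stations in $S_{i-1}$ use Draw with $g=0$ and $f=\min\{\alpha,\lambda-\ell\}$, for which $\wk f\le\rho-\eta$. The others use Pass. By Lemma~\ref{lem:throttle} there is a first $I\ge1$ for which $S_I$ is the set of heavy stations. If this set is empty, the cycle ends here.

\emph{Growth and draining stages.} The growth stage lasts $h_1x$ rounds, with $\sigma=\delta$ at every heavy station. The draining stage lasts $hx$ rounds. Its rates $\sigma\in[-\delta,0]$ reduce each target stock, meaning the sum of the station's $\sigma$ over the rounds so far, to a fraction $\zeta$ of its value.

In both stages, heavy stations have $\beta=\alpha-\sigma\ell$ and use Draw with $g=1+\sigma$ and $f=\alpha-g\ell$. The others use Pass. Since $|\alpha_k-\lambda_k|\le L\delta\lambda_k$, $\ell<\lambda$ and $\rho<1$, the conditions of these rules hold for all small $\delta$.

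The rules are defined on every sample path. To measure the randomness of the arrivals in round $t$, let
\[
\xi(t)=\sum_{\text{routes}}\Bigl(\bigl|\text{mass of regular packets}-\text{nominal rate}\bigr|+\text{weight of other arrivals}\Bigr),
\]
and let $\nu$ be the sum of $\xi(t)$ over the cycle. The following deterministic statement is proved in the appendix.

\begin{prop}\label{prop:cycle}
The constants of the cycle and a number $\gamma>0$ can be chosen, independently of $\tau$, so that a cycle lasts at most $Cx$ rounds and the following holds. If $\kappa\le\gamma$ and $\nu\le\gamma x$, the weight in the network at the end of the cycle is at most $x/2$. The integer $x_0$ can be taken arbitrarily large.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Send all jobs to the long servers until the short servers are empty, and then run cycles.

We first show that $\EE\xi(t)\le C\kappa$. The arriving mass of a route has standard deviation $O(\tau^{-1/2})$. The jobs left over after forming packets have mean weight at most $Cp$. By Chebyshev's inequality, a packet is irregular with probability at most $C/(q\kappa^2)\le C\kappa^2$. Its weight has second moment at most $Cp^2$, so by the Cauchy--Schwarz inequality it contributes mean irregular weight at most $Cp\kappa$. The mean number of packets is at most $C/p$, and the claim follows. Markov's inequality now gives $\PP(\nu>\gamma x)\le C\kappa/\gamma$.

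Condition on the history at the start of a cycle. The weight $Y$ arriving in the cycle has mean and variance at most $Cx$. The final weight $X$ is always at most $x+Y$. By Proposition~\ref{prop:cycle},
\[
\EE X^2\le\frac{x^2}4+2(x+\EE Y)^2\,\PP(\nu>\gamma x)+2\operatorname{Var}Y\le\frac{x^2}3
\]
once $x_0$ and $\tau$ are large. The next scale is at most $X+x_0$, so the successive scales $x_1,x_2,\dots$ satisfy
\[
\EE[x_{j+1}^2\mid\text{history at the start of cycle }j]\le x_j^2/2+3x_0^2 .
\]
At most $t$ cycles start before tick $t$. Summing over these cycles shows that the sum of their $x_j^2$ has mean at most $2\EE x_1^2+6x_0^2t$. The time integral of the weight over cycle $j$ has conditional mean at most $Cx_j^2$. The number of jobs is at most $\tau$ times the weight, and the theorem follows.
\end{proof}

\section{An Example}\label{sec:example}

Take two stations, $A$ and $B$, each with $n$ identical servers, and two routes of rate one. Route~1 makes $K$ visits of size $K^{-2}$ to $A$ and then one visit of size $0.9$ to $B$. Route~2 is the same with $A$ and $B$ exchanged. Both loads equal $0.9+1/K$.

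Least-Work-Left (LWL) assigns the jobs at a tick one at a time, in any non-anticipating order, each to a server with the smallest backlog. The proof of the next result is in the appendix.

\begin{prop}\label{prop:lwl}
There is a $K>10$ such that, for every $n\ge1$ and every $\tau\ge100n$, this network, started empty under LWL, satisfies $\liminf_{t\to\infty}N(t)/t>0$ with positive probability.
\end{prop}

For $n=1$ every policy is LWL, so Theorem~\ref{thm:stoch} fails without its assumption of two servers. For $n\ge2$ and large $\tau$, the same network is unstable under LWL and stable under our policy.

For $n=2$, the symmetric solution of Lemma~\ref{lem:throttle} with $S=\emptyset$ is $\beta=z\alpha$, where
\[
z\Bigl(K^{-2}\sum_{j=0}^{K-1}z^j+0.9z^K\Bigr)=\frac12 .
\]
As $K\to\infty$ we have $z^K\to5/9$. While the old fluid leaves, each route thus delivers about $5/9$ of its new inflow and stores the rest. The stored small jobs are spread among large ones, which pace their release. By contrast, the optimal policy for a single station always sends the smallest jobs to the shortest queue \cite{XHR}.

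\section{Future Work}

We do not know whether Theorem~\ref{thm:stoch} holds when each job must be dispatched immediately. The short servers then form an FCFS network of their own, which may be unstable, and our proof uses the rounds to prevent this. Our $\tau_0$ is also extremely large, so the theorem settles capacity but gives no useful bound on latency. It would be valuable to find a stable policy that uses only local information and needs no arrival rates, and to determine the optimal fluid paths in a network.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:cycle}}

We take $\gamma\le1$ small and $x_0\ge1/\gamma$. Round $t$ is the interval from tick $t$ to tick $t+1$, and the cycle starts at tick $0$.

\paragraph{One round.}
At a given station, let $d=\alpha-a\ge0$ be the input deficit and let $|d|=\sum_kd_k$. Let $o$ be the planned mass that completes its visit in the round without being flagged, and let $\Delta y$ be the change in stock. Define a disturbance $r$ as follows.
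\begin{itemize}
\item Under Draw, $r$ is the work that the long server does on flagged jobs in the round.
\item Under Pass in the growth and draining stages, $r=\delta$ if the long server is nonempty just before the tick.
\item In all other cases, $r=0$.
\end{itemize}

\begin{lemma}\label{lem:round}
If the rule is Draw, assume that the long server is busy throughout the round. Then, with $C$ independent of $\delta$ and of the stage lengths,
\begin{equation}\label{eq:round}
-C\kappa\le\beta_k-o_k\le d_k+C(\kappa+r),\qquad
|\Delta y-\sigma|\le C(\kappa+|d|+r).
\end{equation}
\end{lemma}
\begin{proof}
Under Pass, $o\le a$, with equality if the long server is empty. In any case the fraction $\min\{1,(1-\eta)/\wk\alpha\}$ equals one in a filling stage and is at least $1-L\delta$ in the other stages. This gives \eqref{eq:round}.

Under the other two rules, let $v$ be the expedited vector. Then
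\[
o_k=\theta\ell_k+v_k+O(\kappa),\qquad \Delta y=\kappa j-\theta+O(\kappa).
\]
The number $J$ of available bundles satisfies $\kappa J\ge\min_k(\alpha_k/\ell_k)-C|d|-\kappa$.

Under Throttle, $\ell\le\beta$ and $\theta\le1+C\kappa$ give $o_k\le\beta_k+C\kappa$. Since $jb\le\kappa j\ell$ and $\kappa j-\theta\le\sigma$,
\[
\theta\ell+v\ge\min\{a-\sigma\ell,\beta\}=\beta-d .
\]
It remains to bound $\kappa j-\theta$ from below. If $j<J$, maximality of $j$ and monotonicity of $\theta(\cdot)$ give $\kappa j-\theta>\sigma-\kappa$. If $j=J$, use $\alpha=\beta+\sigma\ell\ge(1+\sigma)\ell$ to get $\kappa j-\theta\ge\sigma-C(\kappa+|d|)$.

Under Draw, $f+g\ell\le\alpha$ gives $f-d\le v\le f$ and $g-C|d|-\kappa\le\kappa j\le g$. The long server does work $\eta$ in the round, of which $r$ is on flagged jobs, so $|\theta-1|\le C(\kappa+r)$. Both estimates follow.
\end{proof}

The first estimate in \eqref{eq:round} involves the deficit of class $k$ only. Deficits can therefore be summed along each route, even when the stations feed one another in cycles.

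\paragraph{Summing over rounds.}
Call a job \emph{surplus of stage $i$} if it is flagged in filling stage $i$ because Draw did not place it. Such jobs arise only for $i\ge2$, and their weight is at most $Ch_ix$. Define the error $E(t)$ as the sum of two terms:
\begin{itemize}
\item the weight of the jobs flagged in rounds $0,\dots,t-1$, excluding surplus and the jobs present at the start;
\item the sum of $|\Delta y-\sigma|$ over those rounds and all stations.
\end{itemize}
Then $E$ is nondecreasing, and at tick $t$ each stock is within $E(t)$ of its target.

Let $[t,t')$ be a block of rounds within one stage in which Lemma~\ref{lem:round} applies at every station. Let $R$ be the sum of $r$ over these rounds and all stations. At the first tick of the block, all deficits are at most $C$. At each later tick, the first class of a route has deficit at most $\xi+p$, and class $k^+$ has deficit at most $d_k+C(\kappa+r)$, where $\xi$, $d_k$ and $r$ refer to the previous round. Induction along the routes bounds the sum of all deficits in the block by $C(1+\nu+\kappa(t'-t)+R)$.

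Flagging on entry, trimming and partly served bundles contribute weight at most $C(1+\nu+\kappa(t'-t))$. Here we use $o_k\le\beta_k+C\kappa$. Except under Draw in a filling stage, we have $\alpha-\beta=\sigma\ell$, where $\sigma\ell$ is read as zero under Pass. Conservation of planned mass then bounds the mass of class $k$ flagged after trimming by
\[
a_k-o_k-\Delta y\,b_k/\kappa\le(\beta_k-o_k)+C|\Delta y-\sigma|+C\kappa .
\]
The weight of a regular packet is at most $C$ times its mass. Hence
\begin{equation}\label{eq:sum}
E(t')-E(t)\le C_0\bigl(1+\nu+\kappa(t'-t)+R\bigr),
\end{equation}
where $C_0$ is independent of $\delta$ and of the stage lengths.

\paragraph{The first stage.}
Since $\nu\le x$, the total weight at tick $t$ is at most $C(x+t)$. A visit under way at that tick ends within $C(x+t)$ rounds. Applying this $L$ times gives an integer $h_1\ge1$, depending only on the network, such that all jobs present at the start have left by tick $h_1x$.

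Write $t_i=(h_1+\dots+h_i)x$ for the end of filling stage $i$. No station uses Draw in the first stage, and $R=0$ there. Thus
\begin{equation}\label{eq:first}
E(t_1)\le C\gamma x .
\end{equation}
If no station is heavy, the final weight is at most $C\gamma x$ and we are done. Assume from now on that some station is heavy.

\paragraph{Windows.}
Let $G(t)$ be the weight of the surplus jobs that have received some service, after being flagged, before tick $t$. Call a block $[t,t')$ within one later stage a \emph{window} if every station using Draw has stock at least $2(t'-t)$ at tick $t$.

A stock $y$ takes at least $y/2$ rounds to serve. Throughout a window, each of these long servers is therefore busy with jobs that were in its queue before tick $t$, and Lemma~\ref{lem:round} applies. These servers contribute at most $E(t)+G(t')+C\kappa(t'-t)$ to $R$. The last term accounts for bundles flagged during the window.

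Next consider a station using Pass. If its long server is nonempty just before a tick, it was busy throughout the preceding round and did work at least $\eta/2$ on flagged jobs. These stations thus contribute at most $C_1\delta(1+E(t')+G(t'))$ to $R$, where $C_1$ is independent of $\delta$.

Now fix $\delta\in(0,1)$ so small that the rules are feasible and $C_0C_1\delta\le1/2$. We will have $h_i\le h_1$, so the target stocks after the growth stage are at most $Cx$. Fix an integer $h$ large enough that the draining rates lie in $[-\delta,0]$. Fix $\zeta\in(0,1)$ so small that stocks equal to the final targets would have total weight at most $x/4$. These choices depend only on the network, and the cycle lasts at most $Cx$ rounds. Substituting the bounds on $R$ into \eqref{eq:sum} gives, for every window,
\begin{equation}\label{eq:window}
E(t')\le C\bigl(E(t)+G(t')+\gamma x\bigr).
\end{equation}

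\paragraph{The lengths of the filling stages.}
Fix a rational $c\in(0,1]$ such that every rate $\sigma$ used by Throttle is at least $2c$. We will choose rationals $h_2,\dots,h_{I+1}$ with $0<h_{i+1}\le ch_i/16$, the last of which is only an error tolerance. Then $h_{i+1}+\dots+h_I\le ch_i/8$. Consequently, each station of $S_i$ has target stock at least $ch_ix$ from tick $t_i$ to the end of the growth stage.

Let $T_0$ be the end of the cycle, and set
\[
T_I=t_1,\qquad T_i=t_I+ch_ix/8\quad(1\le i<I).
\]
Thus $T_I<\dots<T_1<T_0$. Call $[T_i,T_{i-1})$ \emph{epoch $i$}. Targets grow at rate $\delta$ in the growth stage and stay at least $\zeta\delta h_1x$ in the draining stage. So in epoch $i$ every station using Draw has target stock at least
\[
c_1h_ix,\qquad\text{where } c_1=\zeta\delta c/8 .
\]

We next bound $G$. Let $1\le i<I$, and suppose that $E\le c_1h_Ix/2$ when a surplus job of stage $i+1$ is dispatched. The job joins a long queue in $S_i$ behind stock at least $ch_ix/2$, so it waits at least $ch_ix/4$ rounds. It is dispatched no earlier than $t_i\ge t_I-ch_ix/8$, and hence is not served before $T_i$. Provided that this bound on $E$ has held in the filling stages so far,
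\begin{equation}\label{eq:surplus}
G(t')\le Ch_{i+1}x\qquad\text{for every window $[t,t')$ in epoch $i$, }1\le i\le I,
\end{equation}
because only surplus of stages later than $i$ can have been served. Surplus created during a window is not served in that window, so the proviso is needed only up to tick $t$.

We now prove, for $i=I,I-1,\dots,1$, that
\begin{equation}\label{eq:induct}
E(T_i)\le h_{i+1}x\quad\Longrightarrow\quad E(T_{i-1})\le c_2h_ix ,
\end{equation}
where $c_2\le c_1/2$ is a positive constant, depending only on the network, that is fixed in the last step. Cut epoch $i$ into at most $C/h_i$ blocks, each within one stage and of length at most $c_1h_ix/4$. If $E\le c_2h_ix$ at the start of a block, then each stock under Draw is at least $c_1h_ix/2$, so the block is a window. All filling stages after the first lie in epoch $I$, so the same bound supplies the proviso for \eqref{eq:surplus}.

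If $\gamma\le h_{i+1}$, then \eqref{eq:window} and \eqref{eq:surplus} show that each window multiplies $E+h_{i+1}x$ by at most a constant. Up to the end of any initial run of windows in the epoch, we therefore have
\[
E\le2\exp(C_2/h_i)\,h_{i+1}x ,
\]
where $C_2$ depends only on the network. Choose $h_2,\dots,h_{I+1}$ successively so that
\[
2\exp(C_2/h_i)\,h_{i+1}\le c_2h_i .
\]
This implies $h_{i+1}\le ch_i/16$. It also keeps $E\le c_2h_ix$ after each window, so all the blocks are windows and \eqref{eq:induct} holds.

Choose $\gamma\le h_{I+1}$ so small that \eqref{eq:first} gives $E(T_I)\le h_{I+1}x$. Take $x_0$ large and sufficiently divisible that all stage and epoch boundaries are integers and $c_1h_Ix_0/4\ge1$. Since $c_2\le1$, the implications \eqref{eq:induct} can be chained, and we obtain $E(T_0)\le c_2h_1x$.

\paragraph{The end of the cycle.}
At tick $T_0$ the network contains the stocks, flagged jobs, the planned output of the last round and the external arrivals of the last round. Their total weight is at most
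\[
x/4+C\bigl(E(T_0)+h_2x+1+\nu\bigr)\le x/4+Cc_2h_1x .
\]
This constant $C$ does not depend on $c_2$. Taking $c_2\le1/(4Ch_1)$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:lwl}}

Use the units of Section~\ref{sec:discrete} and put $\epsilon=1/K$. In this proof $O(\cdot)$ hides absolute constants. We take $K$ large, and then $w$ so large that terms bounded in terms of $K$, $n$ and $\tau$ are $O(\epsilon w)$.

Let $Y_1$ and $Y_2$ be the masses of the two routes in the network. Let $U_B$ be the work on the servers of $B$ just before a tick. Under LWL the backlogs at a station differ by at most $1/\tau$, so the finishing times of its servers differ by at most $n/\tau\le0.01$ rounds.

Call a tick \emph{$(B,w)$-loaded} if $Y_1=w$, $Y_2\le w/100$ and $U_B\ge w/2$. Define $(A,w)$-loaded symmetrically. Suppose that tick $0$ is $(B,w)$-loaded. Suppose also that the arriving mass of each route, over each subinterval of $[0,10w]$, is within $\epsilon w$ of the length of that interval. By Kolmogorov's inequality, this fails with probability $O(K^2/w)$. The small visits of all jobs present up to time $10w$ then need only $O(\epsilon w)$ work.

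\emph{Route 2 is held at $B$.} Let $u$ be the first tick with $U_B\le20\epsilon w$. Until then $B$ works at full rate, and $U_B(t)\le0.9(w+t)-t+O(\epsilon w)$. Therefore
\[
w/2-O(\epsilon w)\le u\le9w+O(\epsilon w).
\]
Each visit to $B$ dispatched before $u$ lasts more than $19\epsilon w$, and $K$ such visits would last more than $19w>u$. So no route-2 job that arrives after time $0$ is dispatched to $A$ before $u$.

\emph{Route 1 passes through $A$.} It follows that $A$ does at most $0.009w+O(\epsilon w)$ work before $u$. In a round that ends with work left at $A$, that station does work at least $0.99$, so there are at most $0.01w$ such rounds. In every other round, each job on the servers of $A$ completes its visit. Up to tick $u$, a route-1 job thus spends at most $0.01w+K+1$ rounds before being dispatched to $B$. Hence
\[
Y_1(u)\le0.01w+O(\epsilon w).
\]
Route~1 leaves the network at rate at most $1/0.9$, so $Y_1(u)\ge w-u/9-O(\epsilon w)$. The two bounds give $u\ge8.9w$.

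\emph{The backlog moves to $A$.} Let $u'$ be the first tick from $u$ on at which a server of $B$ is empty. Station $B$ works at full rate until $u'-1$, so
\[
Y_1(t)\le Y_1(u)-(t-u)/9+O(\epsilon w),\qquad u\le t\le\min\{u',10w\}.
\]
Hence $u'-u\le0.09w+O(\epsilon w)$, $u'<10w$ and $Y_1(u')\le0.02w$. Route-2 jobs that arrived after time $0$ can leave only after $u$, and at rate at most $1/0.9$. Therefore $w':=Y_2(u')\ge8w$.

Since $U_B(u')\le0.01$, all but $O(\epsilon w)$ of this mass is already on the servers of $A$. Thus $u'$ is $(A,w')$-loaded. The total mass is at least $w/5$ throughout $[0,u']$: route~1 supplies it up to time $w/4$, and route~2 afterwards.

From the empty state, a $(B,w)$-loaded tick with arbitrarily large $w$ is reached with positive probability. It suffices that a large batch of route-1 jobs arrives in one round and that nothing else arrives until the batch has passed through $A$. Now repeat the argument above. The values of $w$ grow by a factor of at least eight each time, so the failure probabilities sum to less than one when the first value is large. If no failure occurs, a repetition with mass $w$ lasts less than $10w$ rounds and keeps the total mass at least $w/5$. The number of jobs then grows linearly in time. \qed

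\end{document}
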